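# Logarithmically tight Zurek bounds on the cost of an individual classical or quantum computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky showed that a computable protocol which maps a string $x$ to a string $y$ pays at least $K(x|y)$ in heat, noise, and protocol complexity combined. We determine which combinations of the three resources are attainable, for every pair of $n$-bit strings and up to logarithmic terms, when the bath is chosen as part of the protocol. The answer involves time-bounded complexities in both directions, and the least total cost can exceed $K(x|y)$ by $n-O(1)$. We also extend the bound to arbitrary pure quantum states. For these we determine, again up to logarithmic terms, the least sum of noise and protocol complexity at each value of the heat. In both cases the optimum is attained with a finite bath that has at most two energy levels.

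## I. Introduction

A physical process that discards information releases heat. Landauer's bound [1] quantifies this effect for an ensemble of inputs. For one input $x$ and one output $y$, Zurek [2] proposed that the relevant quantity is the conditional Kolmogorov complexity $K(x|y)$.

Kolchinsky [3] turned this proposal into a theorem about Hamiltonian dynamics. Let $q$ be the heat generated by $x\to y$ in units of $k_BT\ln2$. Let $\nu=-\log_2p(y|x)$ be the noise, and let $K(\mathcal P)$ be the description length of the protocol. Then

$$q+\nu+K(\mathcal P)\ge K(x|y)-O(1).\tag{1}$$

He derived (1) from the inequality $q+\nu\ge K(x|y,\mathcal P^*)-O(1)$, where $\mathcal P^*$ is a shortest description of the protocol. Later work extended these bounds to other classes of dynamics [4,5].

Two questions remain. The first is which triples $(q,\nu,K(\mathcal P))$ actually occur. Ref. [3] sketches a sequence of protocols that approaches equality in the conditional inequality, but it does not bound the description length of the protocol that a given pair requires. The second question, raised in Ref. [3], is what replaces (1) when the input and output are quantum states outside any fixed basis.

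We answer the first question for every pair of strings, up to logarithmic terms (Theorem 1). For most pairs drawn from a simple distribution, the attainable region is a polyhedron defined by (1) and four other inequalities. For general pairs, $K(x|y)$ is not the right quantity. There is an erasure of $n/2$ bits for which both bounds of Ref. [3] are $O(1)$, although every computable protocol pays $n/2-O(1)$ in total.

For the second question, we prove a Zurek bound for arbitrary pure states. Unlike in the classical case, separate bounds for the forward and backward directions do not suffice. We combine the two directions at the level of operators. The resulting bound gives the optimal tradeoff between $q$ and $\nu+K(\mathcal P)$, up to logarithmic terms (Theorem 2).

Section II gives the setup and Sec. III the results. Examples follow in Sec. IV, prior work in Sec. V, and limitations in Sec. VI. The lower bounds are derived in Appendix A, and the matching protocols are constructed in Appendix B.

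## II. Preliminaries

### A. Physical setup

We use the model of Ref. [3]. A subsystem $A$ has an orthonormal basis of logical states labeled by binary strings. A bath has countably many energy eigenstates $|b\rangle$, with energies $\epsilon_b$ and Gibbs weights $\pi(b)=e^{-\beta\epsilon_b}/Z$. The bath starts in its Gibbs state, and the driving applies a joint unitary $U$. The protocol $\mathcal P$ consists of the two bases, $U$, $\beta$, and $\epsilon$.

Logarithms are base 2. Fix $n\ge2$, let $\mathcal X=\{0,1\}^n$ and $d=2^n$, and let $\mathcal H$ be the space with basis $\mathcal X$. Let $U_{cb}$ be the operator on $\mathcal H$ with entries $\langle y,c|U|x,b\rangle$. Entries with labels that the protocol does not use are zero.

For unit vectors $\psi$ and $\phi$, the success probability, noise, and heat of $\psi\to\phi$ are

$$p=\sum_{b,c}\pi(b)|\langle\phi|U_{cb}|\psi\rangle|^2,\qquad \nu=-\log p,\qquad q=\frac1p\sum_{b,c}\pi(b)|\langle\phi|U_{cb}|\psi\rangle|^2\,w_{cb},\tag{2}$$

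where $w_{cb}=\beta(\epsilon_c-\epsilon_b)/\ln2$. We consider only transformations with $p>0$ and $q<\infty$.

For logical states, these are the definitions of Ref. [3]. In general, $p$ is the fidelity of the output with $\phi$. When $p=1$, no measurement of $A$ is needed and $q$ is the unconditional mean heat. We also allow $\psi$ and $\phi$ to be entangled with a reference system that the protocol does not touch.

### B. Computability and time-bounded complexity

We fix a universal computer $\mathfrak C$ with self-delimiting programs [6]. It reads its whole program before halting, so a program that halts within $t$ steps has length at most $t$.

All protocols are assumed computable. This means that some algorithm approximates $\beta$, $\epsilon_b$, $\pi(b)$, and the entries of $U$ to any precision. The least complexity of such an algorithm is $K(\mathcal P)$. Ref. [3] asks only for the squared moduli of the entries of $U$. Our results on strings hold under either convention.

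Let $\Omega=\sum_s2^{-\ell(s)}$, summed over the programs $s$ that halt on input $n$. This number is irrational [6]. Let $\omega_k$ be the string of its first $k$ binary digits. Let $t_k$ be the first time at which the programs that have halted have total weight at least $0.\omega_k$, with $t_0=0$. Then $t_k$ is computable from $(n,\omega_k)$, and

$$\sum_{s\text{ halts after time }t_k}2^{-\ell(s)}<2^{-k}.\tag{3}$$

For $k\ge1$ define

$$K_k(x|y)=\min\{\ell(s):\ \mathfrak C(s;n,\omega_k,y)=x\text{ within }T(n+k+t_k)\text{ steps}\}.\tag{4}$$

Here $T$ is any fixed computable function that exceeds one specified in Appendix A. Informally, $K_k$ is the best compression available to a device that spends $k$ bits of its description on knowing how long to wait.

The whole function $K_k$ is computable from $(n,\omega_k)$. It satisfies Kraft's inequality $\sum_x2^{-K_k(x|y)}\le1$, and

$$K_k(x|y)\le n+O(1),\qquad K(x|y)\le k+K_k(x|y)+2\log k+O(1).\tag{5}$$

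The first bound comes from printing $x$ literally. The second comes from adding $\omega_k$ to the program.

### C. Quantum formalism

A completely positive map $\mathcal G$ on $\mathcal H$, with Kraus operators $G_a$, defines a positive quadratic form on $d\times d$ matrices,

$$\mathcal G[V]=\sum_a|\mathrm{tr}(V^\dagger G_a)|^2 .$$

The matrix of this form is the Choi matrix of $\mathcal G$, and every positive form arises in this way. We write $\mathcal G\le\mathcal G'$ for the order of forms, which means that $\mathcal G'-\mathcal G$ is completely positive. The adjoint $\mathcal G^\dagger$ has Kraus operators $G_a^\dagger$. We call $\mathcal G$ a *subchannel* if $\mathcal G^\dagger(I)\le I$.

We represent $\psi\to\phi$ by $V=|\phi\rangle\langle\psi|$, with the reference system traced out if there is one. Then

$$\mathcal G[V]=\langle\phi|\mathcal G(|\psi\rangle\langle\psi|)|\phi\rangle,\qquad \mathcal G^\dagger[V]=\langle\psi|\mathcal G(|\phi\rangle\langle\phi|)|\psi\rangle .$$

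The *parallel sum* of two forms is

$$(\mathcal G:\mathcal G')[V]=\min_{V_1+V_2=V}\big(\mathcal G[V_1]+\mathcal G'[V_2]\big).\tag{6}$$

It is a positive form that lies below both $\mathcal G$ and $\mathcal G'$. If these have Choi matrices $J$ and $J'$, its Choi matrix is $J(J+J')^+J'$, where $+$ denotes the pseudoinverse [7].

In analogy with Gács's universal density matrix [8], define

$$\mathcal M_k=\sum_s2^{-\ell(s)}\mathcal G_s .$$

The sum is over the programs $s$ that, on input $(n,\omega_k)$ and within $T(n+k+t_k)$ steps, print the Choi matrix of a subchannel $\mathcal G_s$ with entries in $\mathbb Q+i\mathbb Q$. Thus $\mathcal M_k$ is a subchannel, and it is computable from $(n,\omega_k)$.

The following coding lemma is proved in Appendix A. It says that the $k$ bits of $\omega_k$ can be paid for out of the description of an algorithm.

**Lemma 1.** *Suppose that an algorithm of complexity $\ell$ computes from $n$, to any precision, two nonnegative tables $f_1,f_2$ on $\mathcal X^2$ with $\sum_uf_i(u|u')\le1$. Then there is $k$, with $1\le k\le\ell+O(1)$, such that for all $i,u,u'$,*

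$$k+K_k(u|u')\le\ell-\log f_i(u|u')+O(1).$$

*If the algorithm instead computes two subchannels $\mathcal G_1,\mathcal G_2$, there is $k$ in the same range such that $\mathcal G_i\le2^{\ell-k+O(1)}\mathcal M_k$ for both $i$.*

Below, $\gamma$ is a constant that depends only on $\mathfrak C$. Our constructions use a fixed computable $\beta$, and the constants in $O(\cdot)$ depend only on $\mathfrak C$, $T$, and this $\beta$.

## III. Main results

### A. Attainable costs of an individual computation

For $x,y\in\mathcal X$, let $\Gamma(x,y)$ be the set of real triples $(q,\nu,\alpha)$ such that, for some integer $k\ge1$,

$$\begin{aligned}
q+\nu+\alpha&\ge k+K_k(x|y), &\qquad q+\nu&\ge0,\\
\nu+\alpha&\ge k+K_k(y|x), & \nu&\ge0,\\
\alpha&\ge k .
\end{aligned}\tag{7}$$

Our first main result identifies this set as the attainable region.

**Theorem 1.** *Let $x,y\in\{0,1\}^n$.*

*(a) For every computable protocol $\mathcal P$, the heat and noise of $x\to y$ satisfy $(q,\nu,K(\mathcal P)+\gamma)\in\Gamma(x,y)$. The integer $k$ can be chosen to depend only on $\mathcal P$ and $n$.*

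*(b) Let $(q,\nu,\alpha)\in\Gamma(x,y)$ have integer coordinates, and let $g\ge0$ be an integer. There is a protocol with a finite bath such that*

$$p(y|x)=\frac{2^{-\nu}}{1+2^{-g}},\qquad K(\mathcal P)\le\alpha+O\big(\log(n+\alpha+\nu+|q|+g)\big),$$

*and every run from $x$ to $y$ generates heat exactly $q+g$.*

The set $\Gamma$ is closed under increasing any coordinate, so rounding to integers costs less than one bit of each resource. The parameter $g$ controls reliability. For $\nu=0$, the failure probability is below $2^{-g}$, at the price of $g$ extra bits of heat.

By (5), the first inequality in (7) recovers (1) up to a term logarithmic in $K(\mathcal P)$. It also gives the optimal right-hand side for (1):

$$\inf_{\mathcal P}\big[q+\nu+K(\mathcal P)\big]=\min_{k\ge1}\big[k+K_k(x|y)\big]+O(\log n).\tag{8}$$

Part (a) gives the lower bound. For the upper bound, note that a minimizing $k$ is at most $n+O(1)$ by (5). Apply part (b) with $\alpha=k$, $\nu=K_k(y|x)$, $q=K_k(x|y)-\nu$, and $g=0$.

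### B. Typical computations

The parameter $k$ drops out for pairs produced by a simple random process. Let $\Gamma_0(x,y)$ be the polyhedron

$$q+\nu+\alpha\ge K(x|y),\qquad \nu+\alpha\ge K(y|x),\qquad q+\nu\ge0,\qquad\nu\ge0,\qquad\alpha\ge0.\tag{9}$$

**Corollary 1.** *Draw $(x,y)$ from a rational distribution $\mu$ on $\mathcal X^2$, and let $0<\delta<1$. With probability at least $1-2\delta$, each of $\Gamma(x,y)$ and $\Gamma_0(x,y)$ is carried into the other by increasing $\alpha$ by $K(\mu)+\log(1/\delta)+O(\log n)$.*

*Proof.* We always have $K(x|y)\le k+K_k(x|y)+O(\log n)$. For $k\le n$ this is (5), and for $k>n$ it follows from $K(x|y)\le n+O(1)$. The same holds with $x$ and $y$ exchanged, which gives one direction.

For the other direction, apply Lemma 1 to the two conditional distributions of $\mu$. We obtain $k\le K(\mu)+O(1)$ with

$$k+K_k(x|y)\le K(\mu)-\log\mu(x|y)+O(1),$$

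and likewise for $y$ given $x$. By Kraft's inequality, the event $\mu(x|y)<\delta2^{-K(x|y)}$ has probability at most $\delta$, and so does its mirror image. Outside these two events, (9) implies (7) after the stated shift. ∎

### C. Zurek's bound for arbitrary pure states

For a transformation $\psi\to\phi$ with matrix $V$, and an integer heat budget $h$, define

$$\begin{gathered}
\mathbf K_k(\phi|\psi)=-\log\mathcal M_k[V],\qquad \mathbf K_k(\psi|\phi)=-\log\mathcal M_k^\dagger[V],\\
D_k^h(\psi\to\phi)=-\log\big(\mathcal M_k:2^h\mathcal M_k^\dagger\big)[V].
\end{gathered}\tag{10}$$

The first two are quantum conditional complexities. By (6),

$$D_k^h(\psi\to\phi)\ge\max\{\mathbf K_k(\phi|\psi),\ \mathbf K_k(\psi|\phi)-h\}\ge0 .$$

Our second main result is the following. The states in it need not be computable.

**Theorem 2.** *(a) For every computable protocol $\mathcal P$ and every $n$, there is $k$, with $1\le k\le K(\mathcal P)+\gamma$, such that for all pure states $\psi,\phi$ and all integers $h\ge q$,*

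$$q+\nu+K(\mathcal P)+\gamma\ge k+\mathbf K_k(\psi|\phi),\tag{11}$$

$$\nu+K(\mathcal P)+\log(q+\nu+2)+\gamma\ge k+D_k^h(\psi\to\phi).\tag{12}$$

*(b) For all $n$, $k\ge1$, and $h\in\mathbb Z$, there is a protocol with a finite bath and*

$$K(\mathcal P)\le k+O\big(\log(n+k+|h|)\big)$$

*that achieves $p\ge\frac16\,2^{-D_k^h(\psi\to\phi)}$ for all $\psi,\phi$ simultaneously. Every successful run generates heat exactly $h$.*

Inequality (11) is the direct quantum analogue of (1). Inequality (12) determines the cost at each separate value of the heat. For $n$-qubit states $\psi,\phi\in\mathcal H$,

$$\inf_{\mathcal P:\ q\le h}\big[\nu+K(\mathcal P)\big]=\min_{k\ge1}\big[k+D_k^h(\psi\to\phi)\big]+O\big(\log(n+|h|)\big).\tag{13}$$

To see this, let $\Delta$ be the minimum on the right. The completely depolarizing channel $\mathcal D$ has $\mathcal D[V]=\mathcal D^\dagger[V]=\mathrm{tr}(V^\dagger V)/d$. Applying Lemma 1 to it gives $\Delta\le n+|h|+O(1)$. A minimizing $k$ is at most $\Delta$, so part (b) gives the upper bound in (13). For the lower bound we may assume $\nu\le\Delta$, and then the logarithm in (12) is $O(\log(n+|h|))$.

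## IV. Examples

### A. Example 1: Erasure and randomization

Let $z$ be a uniformly random $n$-bit string. The statements in this example hold with high probability and up to $O(\log n)$, by Corollary 1.

For the erasure $z\to0^n$, the second inequality in (9) is redundant. So (1) and the three sign constraints describe the whole region.

For the randomization $0^n\to z$, Ref. [3] found that swapping the two strings misses equality in (1) by $n$. Here (9) reduces to $\nu+\alpha\ge n$ and the sign constraints. The swap, at $(q,\nu,\alpha)=(0,0,n)$, is therefore optimal: no resource can be reduced without increasing another. The same is true of every point on the segment from it to $(-n,n,0)$.

### B. Example 2: An expensive erasure with $K(x|y)=O(1)$

Let $n=2m$, and consider erasing the second half of a register:

$$x=\omega_mz\ \longrightarrow\ y=\omega_m0^m .$$

By Kraft's inequality, at most $2^{m-k}$ strings $z$ satisfy $K_k(x|y)<m-k$. Summing over $1\le k\le m$ gives fewer than $2^m$ strings. Let $z$ be the first $m$-bit string not among them. Then $k+K_k(x|y)\ge m$ for every $k\ge1$, and Theorem 1 gives

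$$q+\nu+K(\mathcal P)\ge m-\gamma\tag{14}$$

for every computable protocol.

However, $y$ determines $n$ and $\omega_1,\dots,\omega_m$. It therefore determines the functions $K_1,\dots,K_m$, and hence $z$. So $K(x|y)$ and $K(x|y,\mathcal P^*)$ are both $O(1)$. The bounds of Ref. [3] see no cost, whereas (14) is the full Landauer cost of $m$ random bits.

The same argument with $y=\omega_n$, and $x$ ranging over all of $\mathcal X$, gives a pair with $K(x|y)=O(1)$ and total cost at least $n-\gamma$.

### C. Example 3: A superposition

Let $n$ be large, let $m=\lceil\sqrt n\,\rceil$, and choose $z\in\mathcal X$ with $K(z|n)\ge n$. Put

$$\psi=|z\rangle,\qquad\phi=\sqrt{1-2^{-m}}\,|0^n\rangle+2^{-m/2}|z\rangle .$$

A simple channel reads $z$ and prepares $\phi$ with certainty. In the other direction, the identity channel recovers $\psi$ from $\phi$ with fidelity $2^{-m}$. By Lemma 1, some $k=O(1)$ has $\mathbf K_k(\phi|\psi)=O(1)$ and $\mathbf K_k(\psi|\phi)\le m+O(1)$. If (7) carried over to quantum states, heat of about $\sqrt n$ would suffice, with negligible noise and complexity.

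Now take $V_1=2^{-m/2}|z\rangle\langle z|$ and $V_2=V-V_1$ in (6). The coding theorem [6] gives

$$\langle z|\mathcal M_k(|0^n\rangle\langle0^n|)|z\rangle\le k^2\,2^{k-n+O(1)},$$

and hence

$$2^{-k-D_k^h}\le2^{-m}+k^2\,2^{h-n+O(1)} .$$

For $k>n$ we have $k+D_k^h>m$ trivially. So for $0\le h\le n$, Eq. (13) shows that every protocol with $q\le h$ obeys

$$\nu+K(\mathcal P)\ge\min\{m,\ n-h\}-O(\log n).$$

Thus any protocol with $\nu+K(\mathcal P)\le m/2$ generates heat at least $n-O(\sqrt n)$.

## V. Relation to prior work

The closest result is that of Kolchinsky [3], which followed a deterministic version by Kolchinsky and Wolpert [9]. Our derivation starts from his fluctuation inequality. Zhu [4] obtained the bound from a general detailed fluctuation theorem. Ebtekar and Hutter [5] extended it to Markovian coarse-grainings and proved integral versions. These bounds use unrestricted conditional complexity, which is $O(1)$ in Example 2.

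Turgut [10] characterized the realizable combinations of transition probabilities and heat, without charging for the description of the protocol. Wolf [11] noted that uncomputability obstructs attaining $K(x|y)$. Erasure costs have also been studied for time-limited computers [12] and finite-state engines [13]. Theorem 1 optimizes over all computable protocols of a given description length.

Several of our tools come from algorithmic information theory. Measuring running time by the digits of $\Omega$, and the counting argument behind Lemma 1, are standard in algorithmic statistics [14,15]. Coloring a graph so that one piece of advice serves both directions is due to Bennett, Gács, Li, Vitányi, and Zurek [16]. Example 2 is a thermodynamic form of the known gap between total and ordinary conditional complexity; see Ref. [17], which also studies the complexity of bijections mapping $x$ to $y$.

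In the quantum setting, Faist, Dupuis, Oppenheim, and Renner [18] related the work cost of a specified process to the image of its input projector. Chiribella, Meng, Renner, and Yung [19] studied cost against accuracy for a specified task. Neither work charges for a description of the states, which is essential when there is only one input. Our construction uses the noncommutative Khintchine inequality of Lust-Piquard and Pisier [20], in the form proved by Haagerup and Musat [21]. Inequalities of this type also appear in recent work on channel simulation [22].

## VI. Discussion

We have replaced the single inequality (1) by the full attainable region for strings, up to logarithmic terms. For pure quantum states we have found the corresponding tradeoff between heat and the sum of the other two resources.

Three limitations should be kept in mind. First, as in Ref. [3], heat is conditioned on success. Second, our protocols use engineered baths, and we place no limit on the time needed to compute their unitaries. A prescribed bath or an efficiency requirement may raise the cost.

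Third, the quantum result is less detailed than the classical one. Equation (13) does not separate noise from complexity. Its logarithmic error in $\nu$ is also a polynomial factor in fidelity, so it does not give the least heat at fidelity close to one. We leave these two refinements open.

## APPENDIX A: DERIVATION OF THE LOWER BOUNDS

### 1. Proof of Lemma 1

*Rounding.* For a table $f$, compute a rational table $f'$ within $1/(3d)$ of $(f+1/d)/3$. Then

$$f/3\le f'\le(f+2/d)/3,$$

so $\sum_uf'(u|u')\le1$.

For a subchannel $\mathcal G$, approximate the Choi matrix of $(\mathcal G+\mathcal D)/3$ within operator norm $1/(3d)$ by a Hermitian matrix over $\mathbb Q+i\mathbb Q$. The Choi matrix of $\mathcal D$ is $I/d$, so the resulting map satisfies $\mathcal G/3\le\mathcal G'\le(\mathcal G+2\mathcal D)/3$. It is therefore a subchannel.

In either case there is a program $s$, with $\ell(s)\le\ell+O(1)$, that on input $n$ prints the two rounded objects and halts.

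*Choice of $k$.* Let $S_k$ be the set of programs whose halting time on input $n$ lies in $(t_{k-1},t_k]$. By (3), $s$ cannot halt after time $t_{\ell(s)}$. Hence $s\in S_k$ for some $1\le k\le\ell(s)$. Again by (3),

$$\sum_{s'\in S_k}2^{-(\ell(s')-k+1)}<1 .$$

From $(n,\omega_k)$ we can list $S_k$. We can therefore construct a prefix code in which each $s'\in S_k$ has a codeword of length $\ell(s')-k+1$.

*Decoding.* Consider a decoder that constructs this code, reads a codeword, and runs the corresponding program. It then reads one more bit to select one of the two printed objects.

In the quantum case, it outputs that object. So $\mathcal G_i'$ has a program of length $\ell(s)-k+O(1)$.

In the classical case, the decoder also receives $u'$. It constructs a Shannon code for $f_i'(\cdot|u')$, reads a codeword of length $\lceil-\log f_i'(u|u')\rceil$, and outputs $u$. So $u$ has a program of length $\ell(s)-k-\log f'_i(u|u')+O(1)$.

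Since $f_i'\ge f_i/3$ and $\mathcal G_i'\ge\mathcal G_i/3$, both claims follow once these programs meet the time limit.

*Time limit.* Fix $n,k,t$ and any $k$-bit string $\omega$ such that the programs halting within $t$ steps have weight at least $0.\omega$. With $\omega$ in place of $\omega_k$, the decoders still find a finite set of halting programs. We can thus list all well-formed inputs to the decoders (there are none if the required codes do not exist). The decoders halt on each of them.

Take the greatest running time of $\mathfrak C$ on these programs and on the literal printing programs, over all such $\omega$, all $u'$, and all $n+k+t\le N$. This is a computable function of $N$. Any computable $T$ that exceeds it suffices. ∎

### 2. Forward and reverse maps

Define

$$\mathcal F(\rho)=\sum_{b,c}\pi(b)\,U_{cb}\rho U_{cb}^\dagger,\qquad \tilde{\mathcal F}(\rho)=\sum_{b,c}\pi(c)\,U_{cb}^\dagger\rho U_{cb}.$$

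Unitarity gives $\sum_cU_{cb}^\dagger U_{cb}\le I$ and $\sum_bU_{cb}U_{cb}^\dagger\le I$, so both maps are subchannels.

Both are computable from $n$ and a description of $\mathcal P$. Indeed, the weights $\pi(b)$ are computable nonnegative numbers with sum one. So are the squared moduli in any row or column of $U$. The tails of both series can therefore be bounded effectively. The transition probabilities between logical states involve only $\pi$ and the squared moduli.

For a transformation with matrix $V$, we have $p=\mathcal F[V]$. Put $\tilde p=\tilde{\mathcal F}^\dagger[V]\le1$. Regard $w=w_{cb}$ as a random variable under the distribution conditioned on success in (2), so that $\mathbb Ew=q$. Since $\pi(c)=\pi(b)2^{-w_{cb}}$,

$$\mathbb E\,2^{-(w+\nu)}=\tilde p .\tag{A1}$$

As in Ref. [3], Jensen's inequality gives

$$q+\nu\ge-\log\tilde p\ge0 .\tag{A2}$$

### 3. Proof of Theorem 1(a)

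For logical states, $p=p(y|x)$ and $\tilde p=\tilde p(x|y)$ are the transition probabilities of $\mathcal F$ and $\tilde{\mathcal F}$. Apply Lemma 1 to these two tables, with $\ell=K(\mathcal P)+O(1)$. We obtain one $k\le K(\mathcal P)+O(1)$ such that, for all $x$ and $y$,

$$\begin{aligned}k+K_k(y|x)&\le K(\mathcal P)+\nu+O(1),\\ k+K_k(x|y)&\le K(\mathcal P)-\log\tilde p+O(1).\end{aligned}$$

Together with (A2) and $\nu\ge0$, these are the inequalities (7). ∎

### 4. Proof of Theorem 2(a)

Lemma 1 gives $k\le K(\mathcal P)+O(1)$ with

$$\mathcal F\le\lambda\mathcal M_k,\qquad\tilde{\mathcal F}^\dagger\le\lambda\mathcal M_k^\dagger,\qquad\lambda=2^{K(\mathcal P)-k+O(1)}.\tag{A3}$$

The second inequality and (A2) give (11).

For (12), we first show that enough successful runs have heat not far above the mean. Put $u=w+\nu$ and $r=q+\nu\ge0$. The variable $u+2^{-u}$ is at least $\max\{u,0\}$, and by (A1) its mean is at most $r+1$. Markov's inequality gives

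$$\Pr[w\ge q+2]=\Pr[u\ge r+2]\le\frac{r+1}{r+2}.$$

Let $\mathcal F_<$ be the part of the sum defining $\mathcal F$ in which $w_{cb}<q+2$. Then

$$\mathcal F_<[V]\ge\frac p{r+2},\qquad\mathcal F_<\le\mathcal F,\qquad\mathcal F_<\le2^{q+2}\tilde{\mathcal F}^\dagger .$$

For any decomposition $V=V_1+V_2$ and any $h\ge q$, positivity of the form $\mathcal F_<$ and (A3) give

$$\frac p{r+2}\le2\mathcal F_<[V_1]+2\mathcal F_<[V_2]\le8\lambda\big(\mathcal M_k[V_1]+2^h\mathcal M_k^\dagger[V_2]\big).$$

Minimizing over decompositions and taking logarithms proves (12). ∎

## APPENDIX B: ACHIEVABILITY

### 1. Protocol construction

Both constructions use the following protocol.

**Lemma 2.** *Let $W:\mathcal H\otimes\mathbb C^{N_0}\to\mathcal H\otimes\mathbb C^{N_1}$ be a computable contraction with blocks $W_{i'i}=\langle i'|W|i\rangle$, where $N_1/N_0=2^h$ and $h\in\mathbb Z$. For each integer $g\ge0$ there is a protocol, computable from $W$, its dimensions, and $g$, such that*

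$$\mathcal F[V]=\frac1{N_0(1+2^{-g})}\sum_{i',i}|\mathrm{tr}(V^\dagger W_{i'i})|^2.\tag{B1}$$

*Every run that starts and ends in $\mathcal H$ generates heat exactly $h+g$.*

*Proof.* Let the bath be $\mathbb C^{N_0}\oplus\mathbb C^{N_1}$, with energies $0$ and $(h+g)\ln2/\beta$ on the two summands. Its partition function is $N_0(1+2^{-g})$.

Regard $W$ as a contraction on $\mathcal H$ tensored with the bath. It maps the first bath summand into the second and vanishes on the second. Let the state space of $A$ be $\mathcal H\oplus\mathcal H$, where the second copy is labeled by longer strings and signals failure. With respect to this decomposition, take the unitary dilation

$$U=\begin{pmatrix}W&\sqrt{I-WW^\dagger}\\ \sqrt{I-W^\dagger W}&-W^\dagger\end{pmatrix}.$$

This matrix is computable from $W$. Like every finite unitary, it is generated by a Hamiltonian. Its block from the first copy of $\mathcal H$ to itself is $W$, which gives both claims. ∎

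### 2. Proof of Theorem 1(b)

Choose $k$ as in (7), and put $j=\alpha-k$ and $r=q+\nu$. These are nonnegative integers. Form a bipartite graph on two copies of $\mathcal X$, joining $x'$ to $y'$ when

$$K_k(y'|x')\le j+\nu\quad\text{and}\quad K_k(x'|y')\le j+r .$$

By (7), $(x,y)$ is an edge. By Kraft's inequality, left degrees are at most $2^{j+\nu}$ and right degrees are at most $2^{j+r}$.

At each left vertex, divide the edges in lexicographic order into $2^\nu$ groups of size at most $2^j$. At each right vertex, divide them into $2^r$ groups of size at most $2^j$. An edge shares a group with at most $2(2^j-1)$ other edges. A greedy procedure therefore colors the edges with $2^{j+1}$ colors so that no group contains two edges of the same color.

Keep the edges that have the color of $(x,y)$. For such an edge $(x',y')$, let $i$ and $i'$ be the indices of its left and right groups. Define

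$$W=\sum_{\text{kept edges}}|y',i'\rangle\langle x',i| .$$

No pair $(x',i)$ or $(y',i')$ occurs twice, so $W$ is a partial isometry.

Apply Lemma 2 with $N_0=2^\nu$ and $N_1=2^r$, so that $h=q$. For $V=|y\rangle\langle x|$, exactly one term of the sum in (B1) is nonzero, and it equals one. Hence $p(y|x)=2^{-\nu}/(1+2^{-g})$, and the heat is $q+g$.

To describe the protocol, it suffices to give the integers $n,k,j,\nu,r,g$, the $k$ bits of $\omega_k$, and the $j+1$ bits of the color. Since $k+j=\alpha$, this is the claimed bound on $K(\mathcal P)$. ∎

### 3. Proof of Theorem 2(b)

The edge coloring is replaced by the following result of Haagerup and Musat [21]. We include their truncation argument because we need the construction to be computable.

**Lemma 3.** *Let $X_1,\dots,X_N$ be matrices of a common shape with $\sum_aX_a^\dagger X_a\le I$ and $\sum_aX_aX_a^\dagger\le I$. There are matrices $Y(\sigma)$ for $\sigma\in\{\pm1\}^N$, computable from the $X_a$, such that $\|Y(\sigma)\|\le\sqrt3$ and $\mathbb E[\sigma_aY(\sigma)]=X_a$ for uniformly random $\sigma$.*

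*Proof.* Put $S=\sum_a\sigma_aX_a$. The inequality $(C+C^\dagger)^2\le2(CC^\dagger+C^\dagger C)$ gives

$$\begin{aligned}
\mathbb E(S^\dagger S)^2&=\Big(\sum_aX_a^\dagger X_a\Big)^2+\sum_{a<a'}\big(X_a^\dagger X_{a'}+X_{a'}^\dagger X_a\big)^2\\
&\le I+2\sum_{a,a'}X_a^\dagger X_{a'}X_{a'}^\dagger X_a\le3I .
\end{aligned}$$

In the same way, $\mathbb E(SS^\dagger)^2\le3I$.

Let $Y_0$ be obtained from $S$ by capping its singular values at $\theta=\sqrt3/2$, and put $E=S-Y_0$. For $u\ge0$ we have $\max\{u-\theta,0\}\le u^2/(4\theta)$. Therefore

$$\mathbb E\,E^\dagger E\le\frac{\mathbb E(S^\dagger S)^2}{16\theta^2}\le\frac I4,$$

and similarly $\mathbb E\,EE^\dagger\le I/4$. By Bessel's inequality, the matrices $X_a'=2\,\mathbb E[\sigma_aE]$ again satisfy the hypotheses of the lemma. Moreover,

$$X_a=\mathbb E[\sigma_aY_0]+X_a'/2 .$$

Repeating the construction gives $Y_1,Y_2,\dots$, each of norm at most $\theta$. The sum $Y=\sum_{j\ge0}2^{-j}Y_j$ has the required properties. Each step applies a computable continuous matrix function, and the series converges geometrically. So $Y$ is computable. ∎

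Now let $\mathcal G=\mathcal M_k:2^h\mathcal M_k^\dagger$. It is computable from $(n,\omega_k,h)$. The columns of the square root of its Choi matrix give computable Kraus operators $G_a$. Since $\mathcal G\le\mathcal M_k$, $\mathcal G\le2^h\mathcal M_k^\dagger$, and $\mathcal M_k^\dagger(I)\le I$, we have

$$\sum_aG_a^\dagger G_a\le I,\qquad\sum_aG_aG_a^\dagger\le2^hI.\tag{B2}$$

Put $L_0=\max\{1,2^{-h}\}$ and $L_1=2^hL_0$. For $1\le i\le L_0$ and $1\le i'\le L_1$, define

$$X_{(a,i',i)}=L_1^{-1/2}\,G_a\otimes|i'\rangle\langle i| .$$

The two sums in the hypothesis of Lemma 3 equal $\sum_aG_a^\dagger G_a\otimes I$ and $2^{-h}\sum_aG_aG_a^\dagger\otimes I$. Both are at most $I$ by (B2).

Let $N$ be the number of triples $(a,i',i)$, and let $Y$ be given by Lemma 3. Apply Lemma 2 with

$$W=\bigoplus_\sigma Y(\sigma)/\sqrt3,\qquad N_0=2^NL_0,\qquad N_1=2^NL_1,\qquad g=0 .$$

Every successful run generates heat $h$. For any $V$, Eq. (B1) and Bessel's inequality give

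$$\mathcal F[V]=\frac1{6L_0}\sum_{i',i}\mathbb E\,\big|\mathrm{tr}\big(V^\dagger Y_{i'i}(\sigma)\big)\big|^2\ \ge\ \frac1{6L_0}\sum_{i',i}\sum_a\frac{|\mathrm{tr}(V^\dagger G_a)|^2}{L_1}=\frac{\mathcal G[V]}6 .$$

By (10), this is $p\ge\frac162^{-D_k^h(\psi\to\phi)}$. The protocol is specified by $n$, $k$, $h$, and the $k$ bits of $\omega_k$, which gives the claimed bound on $K(\mathcal P)$. ∎
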